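# Bayesian Statistical Model Checking Terminates for Every Prior: Tail Bounds and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical Model Checking, Sequential Hypothesis Testing, Bayes Factors, Termination, Martingales

**Abstract**

Bayesian Statistical Model Checking simulates a system until the odds that it meets a probability threshold leave an interval $[1/T,T]$. Jha et al. stated that this algorithm terminates with probability one for Beta priors and their finite mixtures. We prove termination on every model for every prior that gives both hypotheses positive mass. We also bound the probability of needing more than $n$ simulations by an explicit power of $R_n$, the Bayes error of the best test with $n$ samples. When the prior has mass arbitrarily close to the threshold under both hypotheses, this probability is at most $R_n^{2/(T-1)-o(1)}$, uniformly over models. For every threshold and every $T>1$, we construct such a prior that attains the exponent $2/(T-1)$.

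# 1 Introduction

Stochastic models that are too large for numerical analysis are often verified by simulation. Given a model $\mathcal M$, a bounded temporal property $\phi$ and a threshold $\theta\in(0,1)$, the task is to decide whether $\mathcal M\models P_{\geqslant\theta}(\phi)$. In other words, one asks whether the probability $p$ that a trace satisfies $\phi$ is at least $\theta$.

Jha, Clarke, Langmead, Legay, Platzer and Zuliani [9] proposed placing a prior on $p$ and sampling until the resulting odds leave $[1/T,T]$. Their Termination Theorem states that this happens with probability one for Beta priors, and they extend it to finite Beta mixtures. It gives no rate. Other priors are treated by approximation, which does not show that termination carries over to the prior being approximated.

The main difficulty arises at $p=\theta$. For some priors, the odds then converge to $1$ in probability, so the algorithm can stop late only through rare excursions. We show that such an excursion always occurs, and we determine the worst possible rate.

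Assuming throughout that the prior gives both hypotheses positive mass, we prove:

- Termination with probability one for every prior and every $p\in[0,1]$ (Theorem 1).
- An explicit tail bound for the number of samples, which depends on the prior only through its fixed-sample Bayes errors $R_0$ and $R_n$ (Theorem 2).
- The bound $R_n^{2/(T-1)-o(1)}$, uniformly in $p$, for priors with mass arbitrarily close to $\theta$ under both hypotheses (Theorem 3).
- Optimality of this exponent over that class of priors, and examples in which termination is arbitrarily slow (Theorem 4).

# 2 Background and Related Work

## 2.1 From Traces to Bernoulli Samples

A Bounded LTL formula can be evaluated on a finite prefix of a trace [9, Appendix A]. Independent simulations therefore give independent Bernoulli outcomes with parameter $p$. We write $P_p$ for their law and $S_k$ for the number of successes among the first $k$. The hypotheses are

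$$H_0:\ p\in\Theta_0=[\theta,1],\qquad H_1:\ p\in\Theta_1=[0,\theta).$$

A statement that holds for all $p$ thus holds for all models and formulas.

## 2.2 Existing Termination Results

The algorithm is an instance of Wald's weight-function test [13]. For simple hypotheses, Stein [12] proved that the stopping time has exponential tails. For composite hypotheses, Berk [1] and Wijsman [14] gave sufficient conditions for termination and for exponential tails. These conditions restrict the model or the true distribution. Brown and Cohen [4] showed, for nonatomic exponential families, that weight-function tests with the boundary point in the support are inadmissible, because their continuation regions have unbounded width.

If the prior has a positive continuous density at $\theta$, the stopping boundaries are asymptotically of square-root shape. Termination at $p=\theta$ then follows from the law of the iterated logarithm. Exit times for such boundaries were analyzed by Breiman [3] and by Greenwood and Perkins [8]; see [6] for recent one-sided results. These results are more precise than ours when they apply, but a general prior does not produce square-root boundaries.

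Zuliani, Platzer and Clarke [16] bounded the prior-averaged error probabilities of the normalized Bayes factor test by $1/T$. Ekström and Wang [7] allow general priors, but study the test that minimizes a prior-averaged cost. We know of no earlier result giving termination for all priors and all $p$, or identifying the exponent $2/(T-1)$.

Our main tool is Burkholder's method of special functions [5]. The function in Lemma 1 is an analogue, with negative homogeneity, of his zigzag-concave function (see also [2]). We also use Stein's blocking argument [12] and a binomial inequality of Zubkov and Serov [15]. Lemma 4 is a standard consistency argument, related to the concentration along level curves in [7].

# 3 Bayesian Statistical Model Checking with Arbitrary Priors

## 3.1 Bayes Factors and Bayes Errors

A *prior* is any Borel probability measure $\pi$ on $[0,1]$ with $\pi(\Theta_0)>0$ and $\pi(\Theta_1)>0$. With the convention $0^0=1$, put

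$$f_{k,s}(u)=u^s(1-u)^{k-s},\qquad M_i(k,s)=\int_{\Theta_i}f_{k,s}\,d\pi,\qquad \mathcal B_k=\frac{M_0(k,S_k)}{M_1(k,S_k)}.$$

This is the statistic in Equation (2) of [9]. The version in [16] divides it by the prior odds. That version is covered by rescaling $\pi$ so that each hypothesis has mass $1/2$.

**Definition 1** *The Bayes error with $n$ samples is*

$$R_n=\sum_{s=0}^n\binom ns\min\{M_0(n,s),M_1(n,s)\}.$$

It is the least prior-averaged error probability of any test with $n$ samples. In particular, $R_0=\min_i\pi(\Theta_i)$.

## 3.2 Algorithm and Termination

Fix $T>1$. The algorithm of [9] computes $\mathcal B_k$ after each trace. It accepts $H_0$ if $\mathcal B_k>T$, accepts $H_1$ if $\mathcal B_k<1/T$, and otherwise continues. Define the cone and the continuation set

$$K_L=\{(a,b)\in(0,\infty)^2:\ 1/L\le a/b\le L\},\qquad \mathcal C_k=\{s:\ (M_0(k,s),M_1(k,s))\in K_T\}.$$

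The number of traces drawn is $N=\min\{k\ge1:S_k\notin\mathcal C_k\}$. One observation cannot turn two positive values $M_0,M_1$ into two zeros, so $\mathcal B_k\in[0,\infty]$ is defined up to and including time $N$.

**Theorem 1 (Termination)** *For every prior, $\theta\in(0,1)$, $T>1$ and $p\in[0,1]$, we have $P_p(N<\infty)=1$. Moreover, $\sup_pP_p(N>n)\to0$. (The proof is in Appendix B.)*

**Theorem 2 (Tail bound)** *In the same setting, let $q=\min\{\theta,1-\theta,p,1-p\}$. For every $n\ge1$,*

$$P_p(N>n)\le 6\left(\frac{R_n}{R_0}\right)^{\kappa},\qquad \kappa=\max\left\{\frac1{2(T+1)^2},\ \frac q{2T}\right\}.$$

*(The proof is in Appendix B.)*

The averaged bound $\int P_p(N>n)\,\pi(dp)\le(1+T)R_n$ is elementary, since $M_0+M_1\le(1+T)\min_iM_i$ on $\mathcal C_n$. However, it says nothing about a given value of $p$ of prior mass zero. Theorem 2 applies to each model.

## 3.3 The Optimal Exponent

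**Definition 2** *A prior* touches $\theta$ *if $\pi([\theta,\theta+h))>0$ and $\pi((\theta-h,\theta))>0$ for every $h>0$.*

All priors of full support, including Beta mixtures, touch $\theta$.

**Theorem 3 (Upper bound)** *Suppose $\pi$ touches $\theta$. For every $\lambda<2/(T-1)$ there is a constant $C=C(\pi,\theta,T,\lambda)$ such that*

$$\sup_{p\in[0,1]}P_p(N>n)\le C R_n^{\lambda}\qquad\text{for all }n\ge 1.$$

*(The proof is in Appendix C.)*

**Definition 3** *Let $G_0(h)=\pi([\theta,\theta+h])$ and $G_1(h)=\pi([\theta-h,\theta))$. A prior is* heavy at $\theta$ *if it touches $\theta$, has no atom at $\theta$, and satisfies*

$$G_1(h)/G_0(h)\to1,\qquad G_0(2h)/G_0(h)\to1\qquad(h\downarrow0).$$

**Theorem 4 (Optimality)**

*(a) If $\pi$ is heavy at $\theta$, there is a finite $T_0(\pi)$ such that, for every $T>1$ with $T\ge T_0(\pi)$,*

$$\lim_{n\to\infty}\frac{\log P_\theta(N>n)}{\log R_n}=\lim_{n\to\infty}\frac{\log\sup_pP_p(N>n)}{\log R_n}=\frac2{T-1}.$$

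*(b) Let $\theta\in(0,1)$, $T>1$ and a sequence $\varepsilon_n\to0$ be given. There is a prior with a density that is heavy at $\theta$, has $T_0(\pi)\le T$, and satisfies $P_\theta(N>n)\ge\varepsilon_n$ for all large $n$.*

*(The proof is in Appendix D.)*

# 4 Consequences for Different Classes of Priors

**Priors with a gap.** If $\pi$ does not touch $\theta$, an interval of zero mass and positive length separates the hypotheses. Compare $S_n/n$ with its midpoint. Hoeffding's inequality shows that $R_n$ decays exponentially. By Theorem 2, $N$ has exponential tails, uniformly in $p$.

**Priors with polynomial mass near the threshold.** Comparing $S_n/n$ with $\theta$ gives $R_n\le\int e^{-2n(u-\theta)^2}\pi(du)$. Suppose that $\pi$ touches $\theta$ and that $\pi([\theta-h,\theta+h])=O(h^a)$ for some $a>0$. Then $R_n=O(n^{-a/2})$, and Theorem 3 yields

$$\sup_pP_p(N>n)\le n^{-a/(T-1)+o(1)}.$$

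No density is needed. If $a>T-1$, the expected number of traces is bounded uniformly over all models.

**Heavy priors.** The density proportional to $|u-\theta|^{-1}\log^{-2}(e/|u-\theta|)$ is heavy at $\theta$. By Lemma 5 below, its $R_n$ is of order $1/\log n$. For all sufficiently large $T$, Theorem 4 gives

$$P_\theta(N>n)=(\log n)^{-2/(T-1)+o(1)}.$$

The algorithm terminates, but $N$ has no finite moment of positive order. Mixing measures of this kind go back to Robbins and Siegmund [11]. They also appear as optimal priors for one-sided betting tests [10].

# 5 Conclusions and Future Work

Termination of Bayesian Statistical Model Checking requires no regularity of the prior. Among priors that touch the threshold, $2/(T-1)$ is the best general exponent relating the tail of the sample size to the Bayes error. Particular priors may have faster tails. The constant in Theorem 3 depends on the prior, and we do not claim that the explicit exponent in Theorem 2 is optimal. It remains open whether exponents arbitrarily close to $2/(T-1)$ can be achieved in Theorem 2 with constants independent of the prior.

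# Appendices

We write $\operatorname{logit}u=\log\frac u{1-u}$ and $f_k=f_{k,S_k}$. The Bernoulli relative entropy $D(v\|u)$ satisfies

$$\frac{f_{k,s}(u)}{f_{k,s}(s/k)}=e^{-kD(s/k\|u)},\qquad 2(v-u)^2\le D(v\|u)\le\frac{(v-u)^2}{u(1-u)}.\tag{1}$$

For $r\in(0,1)$ and a Borel set $E$, let

$$W_k^r(E)=\int_E\frac{f_k(u)}{f_k(r)}\,\pi(du).$$

Under $P_r$ this is a nonnegative martingale starting at $\pi(E)$. While it is positive, a success multiplies it by $\mu/r$ and a failure by $(1-\mu)/(1-r)$. Here $\mu$ is the current posterior mean conditional on $E$.

We also use Ville's inequality: a nonnegative martingale starting at $w$ ever exceeds $t>0$ with probability at most $w/t$.

## A Martingales in a Cone

**Definition 4** *Let $Z_k=(a_k,b_k)$ be a nonnegative $P_r$-martingale adapted to the outcomes. It is* opposed *if a success never decreases $a_k$ and never increases $b_k$.*

By the martingale property, a failure has the reverse effect. The two possible successors of $Z_k$ therefore lie on a line through $Z_k$ with direction $(\alpha,-\beta)$, where $\alpha,\beta\ge0$. We call such directions *opposed* as well.

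If $E_0\subseteq[r,1]$ and $E_1\subseteq[0,r]$, then $(W^r_k(E_0),W^r_k(E_1))$ is opposed. Adding a positive constant to both coordinates preserves this property. We write $\min Z$ for the smaller coordinate of $Z$.

For $A,\gamma>0$, consider $V(a,b)=(Aa-b)a^{-1-\gamma}$. Its derivatives are

$$\begin{gathered}V_a=a^{-2-\gamma}[(1+\gamma)b-A\gamma a],\qquad V_b=-a^{-1-\gamma},\qquad V_{bb}=0,\\ V_{aa}=(1+\gamma)a^{-3-\gamma}[A\gamma a-(2+\gamma)b],\qquad V_{ab}=(1+\gamma)a^{-2-\gamma}.\end{gathered}\tag{2}$$

The second derivative in an opposed direction is $\alpha^2V_{aa}-2\alpha\beta V_{ab}$. It is nonpositive wherever $A\gamma a\le(2+\gamma)b$.

**Lemma 1** *Let $A>1$, $\gamma=2/(A-1)$, and*

$$U_A(a,b)=\frac{A\min(a,b)-\max(a,b)}{\min(a,b)^{1+\gamma}}.$$

*Then $U_A$ is concave on every segment in $(0,\infty)^2$ with an opposed direction. For $1<L<A$ and $Z\in K_L$,*

$$(A-L)(\min Z)^{-\gamma}\le U_A(Z)\le(A-1)(\min Z)^{-\gamma}.\tag{3}$$

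**Proof.** We have $U_A=V$ on $\{a\le b\}$, and $A\gamma=2+\gamma$. Concavity on this half follows from (2), and on the other half by symmetry. On the diagonal, (2) gives $V_a=V_b=-a^{-1-\gamma}$. Hence $U_A$ is continuously differentiable, and concavity persists across the diagonal. The bounds (3) follow from the definition. ∎

**Lemma 2** *Let $Z$ be opposed under $P_r$, with $m=\min Z_0>0$. For $L\ge2$, $t>0$ and $n\ge1$, let $\mathcal E$ be the event that $Z_1,\dots,Z_n\in K_L$ and $\min Z_n\le t$.*

*(a) If $\gamma=1/(2L^2-1)$, then $P_r(\mathcal E)\le2(L^2t/m)^\gamma$.*

*(b) If $0<\gamma\le\dfrac{2\min(r,1-r)}{3(L-1)}$, then $P_r(\mathcal E)\le2(t/m)^\gamma$.*

**Proof.** In each step, at least one coordinate does not decrease. Consequently,

$$Z_{k+1}\in K_L\quad\Longrightarrow\quad\min Z_{k+1}\ge(\min Z_k)/L.\tag{4}$$

Let $\chi_k$ be the indicator of $Z_1,\dots,Z_k\in K_L$.

(a) After exchanging both the outcomes and the coordinates if necessary, assume $r\le1/2$. Use $V$ with $A=2L$. On $K_L$ we have $(1+\gamma)b\ge(1+\gamma)a/L=A\gamma a$. By (2), on the convex set $K_L$ the function $V$ is concave in opposed directions, nondecreasing in $a$, and decreasing in $b$. Also $La^{-\gamma}\le V\le2La^{-\gamma}$ there.

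We check that $\chi_kV(Z_k)$, $k\ge1$, is a supermartingale, with the product read as zero when $\chi_k=0$. Suppose $\chi_k=1$.

- If both successors are in $K_L$, use concavity.
- If only the failure successor is in $K_L$, its value is at most $V(Z_k)$ by monotonicity.
- If only the success successor is in $K_L$, it contributes at most $r\cdot2La_k^{-\gamma}\le V(Z_k)$.
- If neither is in $K_L$, the next value is zero.

By (4), $\chi_1V(Z_1)\le2L(m/L)^{-\gamma}$. On $\mathcal E$ we have $a_n\le Lt$, so $V(Z_n)\ge L(Lt)^{-\gamma}$. Markov's inequality proves (a).

(b) Put $A=1+2/\gamma>L$ and $\rho=L^{-\gamma}(A-L)/(A-1)$. Then

$$\rho\ge\bigl(1-\gamma(L-1)\bigr)\bigl(1-\tfrac12\gamma(L-1)\bigr)\ge1-\tfrac32\gamma(L-1)\ge\max(r,1-r).$$

We claim that $\chi_kU_A(Z_k)$, $k\ge1$, is a supermartingale. Suppose $\chi_k=1$. If both successors are in $K_L$, apply Lemma 1. If exactly one is, its value is at most $U_A(Z_k)/\rho$ by (3) and (4), while its probability is at most $\rho$. If neither is, the next value is zero.

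The value at time $1$ is at most $(A-1)(m/L)^{-\gamma}$. On $\mathcal E$, the value at time $n$ is at least $(A-L)t^{-\gamma}$. Hence $P_r(\mathcal E)\le\rho^{-1}(t/m)^\gamma\le2(t/m)^\gamma$. ∎

## B Termination for Arbitrary Priors

### B.1 The Continuation Set

The pair $(W^p_k(\Theta_0),W^p_k(\Theta_1))$ is opposed when $p=\theta$, but need not be otherwise. We will make it opposed by discarding a set of small prior mass.

Fix $n$ with $\mathcal C_n\ne\emptyset$. Let $J=[\theta_-,\theta_+]$ be the smallest interval containing $\theta$ and all $s/n$ with $s\in\mathcal C_n$. Partition $[0,1]$ into

$$E_0=[\theta_+,1],\qquad E_1=\Theta_1\cap[0,\theta_-],\qquad I=(\theta_-,\theta)\cup[\theta,\theta_+).$$

Thus $E_i=\Theta_i\setminus I$, and $(W^r_k(E_0),W^r_k(E_1))$ is opposed for every $r\in J\cap(0,1)$.

We use the following inequality from [15], in which $\Phi$ is the standard normal distribution function. For integers $0<s<n$ and $u\in(0,1)$,

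$$P_u(S_n\le s)\ge\Phi\Bigl(\operatorname{sgn}(s/n-u)\sqrt{2nD(s/n\|u)}\Bigr).\tag{5}$$

In particular, $P_u(S_n\le s)\ge1/2$ whenever $u\le s/n$; the endpoint cases are trivial. Symmetrically, $P_u(S_n\ge s)\ge1/2$ whenever $u\ge s/n$.

**Lemma 3**

*(a) $\pi(I)\le4TR_n$.*

*(b) If $r$ is the point of $J$ nearest to $p$, then $P_p(N>n)\le P_r(N>n)$.*

*(c) For $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and $T$, such that every $s\in\mathcal C_n$ with $0<s<n$ satisfies*

$$M_0(n,s)\le C_\delta R_n^{1-\delta}f_{n,s}(s/n).$$

**Proof.** Let $s\in\mathcal C_n$ and $s'\le s$. For $u\ge v$ we have $f_{n,s'}(u)f_{n,s}(v)\le f_{n,s}(u)f_{n,s'}(v)$. Integrating over $\Theta_0\times\Theta_1$ gives

$$M_0(n,s')M_1(n,s)\le M_0(n,s)M_1(n,s')\le TM_1(n,s)M_1(n,s').$$

Thus $M_0(n,s')\le T\min_iM_i(n,s')$. Multiplying by $\binom n{s'}$ and summing over $s'\le s$ yields

$$\int_{\Theta_0}P_u(S_n\le s)\,\pi(du)\le TR_n.\tag{6}$$

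(a) If $\theta_+>\theta$, take $s=n\theta_+$ in (6). The integrand is at least $1/2$ on $[\theta,\theta_+)$, so this interval has mass at most $2TR_n$. The symmetric argument applies to $(\theta_-,\theta)$.

(b) Every outcome sequence of length $n$ with $N>n$ has $S_n/n\in J$. Its likelihood is unimodal with mode $S_n/n$, so $f_n(p)\le f_n(r)$. Sum over these sequences.

(c) There is $c>0$, depending only on $\delta$, with $\Phi(-\sqrt{2h})\ge ce^{-h/(1-\delta)}$ for all $h\ge0$. Put $h(u)=nD(s/n\|u)$. Then

$$\begin{aligned}\left(\frac{M_0(n,s)}{f_{n,s}(s/n)}\right)^{1/(1-\delta)}&\le\int_{\Theta_0}e^{-h(u)/(1-\delta)}\,\pi(du)&&\text{by (1) and Jensen's inequality}\\&\le TR_n/c&&\text{by (5) and (6).}\end{aligned}$$

This proves (c). ∎

### B.2 The Tail Bound

**Proof of Theorem 2.** If $\mathcal C_n$ is empty, then $N\le n$. Otherwise $R_n>0$. By Lemma 3(b), it suffices to bound $P_r(N>n)$, where $r\in J$ is nearest to $p$. This point lies between $p$ and $\theta$, so $\min(r,1-r)\ge q$.

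First assume $0<r<1$. Fix $t>0$, write $W=W^r$, and put

$$L=T+1,\qquad Z_k=\bigl(W_k(E_0)+t,\ W_k(E_1)+t\bigr).$$

Consider the event

$$\mathcal A=\Bigl\{N>n,\quad\max_{0\le k\le n}W_k(I)\le t,\quad\min_iW_n(\Theta_i)\le t\Bigr\}.$$

The variable $\min_iW_n(\Theta_i)$ has mean $R_n$. Markov's inequality, Ville's inequality and Lemma 3(a) give

$$P_r(N>n)\le P_r(\mathcal A)+(4T+1)R_n/t.\tag{7}$$

On $\mathcal A$, for $1\le k\le n$ and $i=0,1$,

$$\begin{aligned}W_k(E_i)+t&\le TW_k(\Theta_{1-i})+t&&\text{since }N>k\\&\le T\bigl(W_k(E_{1-i})+t\bigr)+t&&\text{since }W_k(I)\le t\\&\le L\bigl(W_k(E_{1-i})+t\bigr).\end{aligned}$$

Thus $Z_1,\dots,Z_n\in K_L$, and $\min Z_n\le2t$. If $\mathcal A$ is nonempty, then $\pi(I)\le t$, and hence $\min Z_0\ge R_0$.

Apply Lemma 2(a) with $\gamma=1/(2L^2-1)$. If $q>0$, we may instead apply Lemma 2(b) with $\gamma=q/(2T-q)\le2q/(3T)$. In the first case $(2L^2)^\gamma\le8^{1/7}<3/2$. In the second, $2^\gamma\le2^{1/3}<3/2$. Both cases give

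$$P_r(\mathcal A)\le3(t/R_0)^\gamma.$$

The corresponding values of $\gamma/(1+\gamma)$ are $1/(2(T+1)^2)$ and $q/(2T)$. Choose the case in which this value is $\kappa$.

Set $w=(4T+1)R_n/R_0$ and $t=R_0w^{1/(1+\gamma)}$. Then (7) gives $P_r(N>n)\le4w^\kappa$. Since $\kappa\le1/(4T)$, we have $(4T+1)^\kappa\le5^{1/4}<3/2$, which proves the bound.

Finally, if $r\in\{0,1\}$, then $q=0$. The bound with exponent $1/(2(T+1)^2)$ holds throughout $J\cap(0,1)$. It extends to $r$ because $P_u(N>n)$ is a polynomial in $u$. ∎

**Proof of Theorem 1.** Consider the test that accepts $H_0$ exactly when $S_n/n\ge\theta-n^{-1/4}$. By Chebyshev's inequality, its error probability tends to zero at every $u\in[0,1]$, including $u=\theta$. Dominated convergence gives $R_n\to0$. Now apply Theorem 2, noting that $\kappa\ge1/(2(T+1)^2)$ for every $p$. ∎

## C The Upper Bound with the Optimal Exponent

In this appendix $\pi$ touches $\theta$, so all $M_i(k,s)$ and $R_n$ are positive. Lemma 2 loses accuracy because one step may jump far outside the cone. The next lemma will show that late steps are small.

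**Lemma 4** *As $n\to\infty$ through values with $\mathcal C_n\ne\emptyset$, both endpoints of $J$ tend to $\theta$. Moreover, for every $\eta>0$ there is $k_0\ge1$ such that*

$$\int_{\Theta_i}|u-\theta|\,f_{k,s}(u)\,\pi(du)\le\eta M_i(k,s)\qquad(k\ge k_0,\ s\in\mathcal C_k,\ i=0,1).$$

**Proof.** The first assertion follows from $\pi(I)\le4TR_n\to0$ and Definition 2.

Choose $0<h<\eta/4$ so that $[\theta-h,\theta+h]\subset(0,1)$ and $D(v\|u)\le\eta^2/16$ for all $u,v$ in this interval. For large $k$, every $s\in\mathcal C_k$ has $|s/k-\theta|\le h$. If $|u-\theta|>\eta/2$, then $D(s/k\|u)\ge\eta^2/8$ by (1). Conditional on $\Theta_i$, the posterior mass of $\{|u-\theta|>\eta/2\}$ is therefore at most

$$\frac{e^{-k\eta^2/16}}{\pi(\Theta_i\cap[\theta-h,\theta+h])}.$$

This is at most $\eta/2$ for large $k$. Since $|u-\theta|\le1$, the assertion follows. ∎

**Proof of Theorem 3.** Fix $A>T$ and $\gamma=2/(A-1)$. Take $\delta\in(0,1/2)$ small enough that

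$$L=T\frac{1+\delta}{(1-\delta)^2}<A.$$

Choose $\eta>0$ so that $[\theta-2\eta,\theta+2\eta]$ lies in $(0,1)$, has length at most $1$ on the logit scale, and satisfies

$$\frac\mu r,\ \frac{1-\mu}{1-r}\in[1-\delta,1+\delta]\quad\text{for all }\mu,r\in[\theta-2\eta,\theta+2\eta].\tag{8}$$

Take $k_0$ from Lemma 4. Let $c_0\in(0,1)$ be the least value of $M_i(k,s)$ with $k\le k_0$. Below, constants denoted $C$ may depend on these choices, but not on $n$, $p$ or $r$.

Put $\varepsilon=C_\delta R_n^{1-\delta}$. It suffices to treat large $n>k_0$ with $\mathcal C_n\ne\emptyset$. By Lemmas 3 and 4, we may assume

$$p\in J\subseteq[\theta-\eta,\theta+\eta],\qquad\pi(I)\le\delta\varepsilon,\qquad\varepsilon<c_0.$$

*Step 1: an auxiliary stopping time.* Define

$$f_k^*=\max_{u\in J}f_k(u),\qquad m_k=\min_iM_i(k,S_k),\qquad\tau=\min\{k\ge1:m_k\le\varepsilon f_k^*\}.$$

Since $f_k^*\le1$, we have $\tau>k_0$. By Lemma 3(c), $N>n$ implies $\tau\le n$.

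Write $M_i'(k,s)=\int_{E_i}f_{k,s}\,d\pi$. For $1\le k<\min(\tau,N)$ we have $\int_If_k\,d\pi\le\delta\varepsilon f_k^*\le\delta m_k$. At $(k,S_k)$ this gives

$$(1-\delta)M_i\le M_i'\le M_i,\qquad(M_0',M_1')\in K_{T/(1-\delta)}.\tag{9}$$

*Step 2: a bound under each $r\in J$.* We claim that

$$P_r\bigl(\tau<N,\ \tau\le n,\ m_\tau\le2\varepsilon f_\tau(r)\bigr)\le C\varepsilon^\gamma.\tag{10}$$

Let $Z_k=(W_k^r(E_0),W_k^r(E_1))$ and $\sigma=\min(\tau,N,n)$. For $k_0\le k<\sigma$, Lemma 4 and (9) place the posterior mean conditional on each $E_i$ within $2\eta$ of $\theta$. By (8) and (9), both successors of $Z_k$ lie in $K_L$.

By Lemma 1, on $\{N>k_0\}$ the process $U_A(Z_{\min(k,\sigma)})$, $k\ge k_0$, is therefore a nonnegative supermartingale. It starts at a value at most $(A-1)((1-\delta)c_0)^{-\gamma}$. On the event in (10), $\sigma=\tau$ and $\min Z_\sigma\le2\varepsilon$, so its final value is at least $(A-L)(2\varepsilon)^{-\gamma}$. This proves (10).

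If $J=\{\theta\}$, then (10) already gives $P_p(N>n)\le C\varepsilon^\gamma$. From now on, assume

$$\Delta=\operatorname{logit}\theta_+-\operatorname{logit}\theta_-\in(0,1].$$

*Step 3: bounding the time.* For $s<k$, the definitions of $E_0$ and $E_1$ give

$$M_0'(k,s+1)\ge\frac{\theta_+}{1-\theta_+}M_0'(k,s),\qquad M_1'(k,s+1)\le\frac{\theta_-}{1-\theta_-}M_1'(k,s).$$

For each $k$, at most $1+2(\log L)/\Delta\le C/\Delta$ values of $s$ therefore have $(M_0',M_1')\in K_L$.

Every point probability of a Binomial$(\ell,p)$ variable is at most $C/\sqrt\ell$, uniformly for $|p-\theta|\le\eta$. We can thus choose an integer $1\le\ell\le C/\Delta^2$ with the following property: given any history up to time $k-\ell$, the count $S_k$ takes one of those values with probability at most $1/2$.

Set $j=\lceil\gamma\log_2(1/\varepsilon)\rceil$ and $n_1=j\ell$. Applying (9) at times $\ell,2\ell,\dots,j\ell$ gives

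$$P_p\bigl(\min(\tau,N)>n_1\bigr)\le2^{-j}\le\varepsilon^\gamma.\tag{11}$$

*Step 4: changing the measure.* Take a grid $\mathcal G\subset J$ containing both endpoints, with logit spacing at most $n_1^{-1/2}$ and size at most $2+\Delta\sqrt{n_1}\le C\sqrt j$.

As a function of $\operatorname{logit}u$, the function $\log f_k(u)$ has second derivative in $[-k/4,0]$. Its maximum on $J$ is at an endpoint or a stationary point. For $k\le n_1$, some $r\in\mathcal G$ therefore has $f_k(r)\ge e^{-1/8}f_k^*\ge f_k^*/2$.

Let $\mathcal A_r=\{\tau<N,\ \tau\le n,\ f_\tau^*\le2f_\tau(r)\}$. This event is determined by the first $\tau$ outcomes. On it, $f_\tau(p)\le2f_\tau(r)$ and $m_\tau\le2\varepsilon f_\tau(r)$. Hence

$$\begin{aligned}P_p(N>n)&\le P_p\bigl(\min(\tau,N)>n_1\bigr)+\sum_{r\in\mathcal G}P_p(\mathcal A_r)&&\text{since }N>n\text{ implies }\tau\le n\\&\le\varepsilon^\gamma+2\sum_{r\in\mathcal G}P_r(\mathcal A_r)&&\text{by (11) and }f_\tau(p)\le2f_\tau(r)\\&\le C\varepsilon^\gamma\sqrt{1+\log(1/\varepsilon)}&&\text{by (10).}\end{aligned}$$

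Given $\lambda<2/(T-1)$, choose $A$ and then $\delta$ so that $(1-\delta)\gamma>\lambda$. The last expression is then $O(R_n^\lambda)$. ∎

## D Lower Bounds for Heavy Priors

Let $\pi$ be heavy at $\theta$. Put $g_k=G_0(k^{-1/2})$, which decreases to zero, and write $W=W^\theta$. Definition 3 and monotonicity imply that $G_i(ah)/G_0(h)\to1$ as $h\downarrow0$, for every fixed $a>0$.

For $u\in(0,1)$, the likelihood ratio $\Lambda_{j,s}(u)=f_{j,s}(u)/f_{j,s}(\theta)$ satisfies

$$\log\Lambda_{j,s}(u)=(s-j\theta)(\operatorname{logit}u-\operatorname{logit}\theta)-jD(\theta\|u).\tag{12}$$

Consequently, for $z>0$ and $0<\eta\le\min(\theta,1-\theta)/2$,

$$|\log\Lambda_{j,s}(u)|\le C_\theta(z\eta+\eta^2)\quad\text{if }j\le k,\ \ |s-j\theta|\le z\sqrt k,\ \ |u-\theta|\le\eta/\sqrt k.\tag{13}$$

**Lemma 5** *For fixed $z$ and $i=0,1$, we have $M_i(k,s)/f_{k,s}(\theta)=(1+o(1))g_k$ as $k\to\infty$, uniformly for $|s-k\theta|\le z\sqrt k$. Moreover, $R_k/g_k\to1$.*

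**Proof.** Fix a small $\eta$. By (13), the part of $\Theta_i$ within $\eta/\sqrt k$ of $\theta$ contributes $e^{O(z\eta+\eta^2)}(1+o(1))g_k$. For all $u$, (1) gives

$$\log\Lambda_{k,s}(u)=kD(s/k\|\theta)-kD(s/k\|u)\le\frac{z^2}{\theta(1-\theta)}+2z^2-k(u-\theta)^2.$$

The remaining contribution, divided by $g_k$, is thus at most a constant times

$$\sum_{j\ge0}e^{-4^j\eta^2}\,\frac{G_i(2^{j+1}\eta/\sqrt k)-G_i(2^j\eta/\sqrt k)}{g_k}.$$

Each term tends to zero. Also $\sup_{h>0}G_i(2h)/G_i(h)<\infty$, so the fractions grow at most geometrically in $j$, uniformly in $k$. The sum tends to zero by dominated convergence. Letting $\eta\downarrow0$ proves the first assertion.

The quantity $R_k$ is the $P_\theta$-mean of $\min_iW_k(\Theta_i)$. Chebyshev's inequality and the first assertion give $\liminf R_k/g_k\ge1$. Moreover, $W_k(\Theta_0)$ is nondecreasing in $S_k$ and $W_k(\Theta_1)$ is nonincreasing. Their minimum is therefore always at most the larger of their values at $S_k=\lfloor k\theta\rfloor$, which is $(1+o(1))g_k$. ∎

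**Proof of Theorem 4(a).** Define $T_0(\pi)$ as the supremum of $\max(\mathcal B_k,1/\mathcal B_k)$ over $k\ge1$ along the path $S_k=\lfloor k\theta\rfloor$. It is finite by Lemma 5. If $T\ge T_0(\pi)$, the algorithm never stops on this path. Each finite prefix of the path has positive probability under $P_\theta$.

Fix a small $\delta>0$ and put $z=1/\delta$. Call $(k,s)$ *central* if $|s-k\theta|\le z\sqrt k$. Let

$$k'=\min\{j>k:\ g_j\le(1-\delta)g_k\}.$$

Since $g_{j+1}/g_j\to1$ and $g_{4k}/g_k\to1$, we have $g_{k'}/g_k\to1-\delta$, and $k'\ge4k$ for large $k$.

Start from a central state at a large time $k$, with the algorithm still running. We claim that it passes time $k'$ without stopping, in a central state, with probability at least

$$1-\frac{2\delta}{T-1}-O(\delta^2).\tag{14}$$

Here the implied constant depends only on $T$.

By Kolmogorov's maximal inequality, with conditional probability at least $1-\delta^2$,

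$$|S_j-S_k-(j-k)\theta|\le\tfrac z2\sqrt{k'}\qquad\text{for all }k\le j\le k'.$$

Call this event $\mathcal A$. On $\mathcal A$ we have $|S_j-j\theta|\le z\sqrt{k'}$ throughout the block, so the final state is central.

Choose $\eta$ so small that (13) forces $\Lambda\in[1-\delta^2,1+\delta^2]$. Let $Q_i$ be the part of $\Theta_i$ within $\eta/\sqrt{k'}$ of $\theta$. Then $\pi(Q_i)=(1-\delta+o(1))g_k$. For large $k$, on $\mathcal A$,

$$1-\delta-2\delta^2\le W_j(Q_i)/g_k\le1-\delta+2\delta^2\qquad(k\le j\le k').\tag{15}$$

At $j=k$, this holds by centrality alone. Together with Lemma 5, it gives

$$W_k(\Theta_i\setminus Q_i)\le(\delta+3\delta^2)g_k.$$

If the algorithm stops at a time $j\le k'$ on $\mathcal A$, then (15) forces, for some $i$,

$$W_j(\Theta_i\setminus Q_i)>\bigl[T(1-\delta-2\delta^2)-(1-\delta+2\delta^2)\bigr]g_k=(T-1-O(\delta))g_k.$$

By Ville's inequality from time $k$, this has probability at most $\delta/(T-1)+O(\delta^2)$ for each $i$. This proves (14).

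Now follow the path $\lfloor k\theta\rfloor$ to a large time $k_0$, and set $k_{j+1}=k_j'$. If $k_{j-1}\le n\le k_j$, then $g_n\le(1-\delta)^{j-1}$, so $j\le1+\delta^{-1}\log(1/g_n)$. Iterating (14) gives

$$P_\theta(N>n)\ge c\,g_n^{2/(T-1)+O(\delta)},$$

with $c>0$ independent of $n$. Since $R_n/g_n\to1$ and $\delta$ is arbitrary,

$$\limsup_{n\to\infty}\frac{\log P_\theta(N>n)}{\log R_n}\le\frac2{T-1}.$$

Theorem 3 supplies the matching bound for $\sup_pP_p(N>n)$. Both limits follow. ∎

**Proof of Theorem 4(b).** The map $\psi(u)=\operatorname{sgn}(u-\theta)\sqrt{D(\theta\|u)}$ is a diffeomorphism near $\theta$, with $\psi'(\theta)>0$. Choose $t_0>0$ so small that $[u_-,u_+]=\psi^{-1}([-t_0,t_0])$ lies in that neighborhood and satisfies

$$\operatorname{logit}u_+-\operatorname{logit}u_-\le\log T.$$

For $j\ge1$, choose $0<t_j\le t_{j-1}/2$ so that $\varepsilon_n\le e^{-j}$ whenever $n\ge t_j^{-2}$. Define $F(0)=0$ and $F(t_j)=1/(j+2)$ for $j\ge0$, interpolating linearly between consecutive points $t_j$.

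Let $\xi$ be symmetric on $[-t_0,t_0]$ with $P(0<\xi\le t)=F(t)$. Let $\pi$ be the law of $\psi^{-1}(\xi)$. This prior has a density.

For $j\ge1$ and $t\in[t_{j+1},t_j]$ we have $1\le F(2t)/F(t)\le(j+3)/(j+1)$. Thus $F(2t)/F(t)\to1$ as $t\downarrow0$. Since $\psi'(\theta)>0$, it follows that $G_i(h)/F(h)\to1$ for both $i$. Hence $\pi$ is heavy at $\theta$.

By symmetry of $\xi$, the integrals $\int_{\Theta_i}e^{-kD(\theta\|u)}\pi(du)$ are equal for $i=0,1$. At $S_k=\lfloor k\theta\rfloor$, Equation (12) therefore gives

$$|\log\mathcal B_k|\le\operatorname{logit}u_+-\operatorname{logit}u_-\le\log T.$$

So $T_0(\pi)\le T$.

Finally, let $n$ be large, and choose $j$ with $t_{j+1}<n^{-1/2}\le t_j$. Lemma 5 gives $R_n\ge(1-o(1))/(j+3)$. By part (a),

$$P_\theta(N>n)\ge(j+3)^{-1-2/(T-1)}\ge e^{-j}\ge\varepsilon_n.$$

This completes the proof. ∎
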